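# A Note on the Cost of Exact Data Shapley for Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

KNN-Shapley is the standard example of a data value that can be computed exactly. The known recursions value $N$ training points with $O(N\log N)$ operations per validation point, or about $N^2$ operations for a validation set of comparable size. This count treats every number as one machine word, whereas the exact values are fractions with up to $\Theta(N)$ bits.

We show that computing the exact values is at least as hard as matrix multiplication, although the input and output have only $\tilde O(N^2)$ bits. This holds even for $K=1$, two classes and presorted neighbors. More precisely, the task is equivalent to a batched sparse–dense matrix product, and so is computing the values to ordinary precision for every $K$. The equivalence lowers the cost of both tasks from $\tilde O(N^3)$ to $N^{5/2+o(1)}$. We also prove an unconditional trade-off. An algorithm that has $S$ bits of memory, $N\log^2N\le S\le N^2$, and writes the exact values one after another needs $\tilde\Theta(N^4/S)$ probes of the input. With nearly linear memory, cubic time is therefore necessary.

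## 1 Introduction

Data valuation assigns each training point a share of the credit for a model's performance. Data Shapley (Ghorbani and Zou, 2019; Jia et al., 2019a) takes this share to be the Shapley value, which is usually too expensive to compute. Nearest neighbor models are the best-known exception. Jia et al. (2019b) found a recursion for the Shapley values of an unweighted KNN classifier (KNN-SV). Wang and Jia (2023) changed the utility on small subsets and obtained *soft-label KNN-SV* at the same cost. Exact algorithms for threshold and weighted variants followed (Wang et al., 2023, 2024).

The hardness results we know of concern more complicated models. Zhang et al. (2026) prove #P-hardness for Banzhaf values of weighted KNN classifiers. Closest to this note, Lyu and Peng (2026) show that exact values for weighted KNN regression can be exponentially long, and that KNN regression with absolute loss is #P-hard. The unweighted classifier is regarded as settled: one sorts the training set for each validation point, runs the recursion, and adds the results. We know of no lower bound for it beyond the size of the neighbor lists and the output.

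In this note, we show that the final addition is the hard step. With $O(N)$ validation points, all values can be approximated to $O(\log N)$ bits in time $\tilde O(N^2)$. Any *one* value can be computed exactly in the same time. However, computing *all* values exactly is equivalent to a batched matrix product that includes square matrix multiplication (Theorem 2). The same is true of approximating the values for every $K$. Both tasks can be solved in time $N^{5/2+o(1)}$, and neither can be solved faster than matrix multiplication, up to logarithmic factors.

We then give two further limits. The first is an unconditional trade-off between memory and probes, tight up to logarithmic factors (Theorem 3). The second turns any exponent below $5/2$ into an exponent below $5/2$ for the minimum witness product (Theorem 4). Finally, we consider the rule that Wang and Jia use to detect mislabeled data. Merely listing the points that it flags for each $K$ is at least as hard as Boolean matrix multiplication (Theorem 5).

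## 2 Background of Data Shapley

**The Shapley Value.** Write $[N]=\{1,\dots,N\}$. Given a utility function $v:2^{[N]}\to\mathbb R$, the Shapley value of point $i$ (Shapley, 1953) is
$$\phi_i(v)=\frac1N\sum_{U\subseteq[N]\setminus\{i\}}\binom{N-1}{|U|}^{-1}\big[v(U\cup\{i\})-v(U)\big].$$

**Soft-label KNN-SV.** There are $N$ training points and $M$ validation points, with labels in $C$ classes. Let $1\le K<N$. For a validation point $t$ and a nonempty set $U$, consider the $\min(K,|U|)$ points of $U$ nearest to $t$. The utility $v_t(U)$ is the fraction of them that carry the label of $t$. We set $v_t(\emptyset)=1/C$. The value of training point $i$ is
$$\Phi_i(K)=\sum_{t=1}^M\phi_i(v_t).$$

Let $r_t(i)$ be the rank of $i$ by Euclidean distance from $t$. Let $a_{t,\ell}\in\{0,1\}$ indicate whether the $\ell$-th neighbor of $t$ has the label of $t$. Put $\bar a_t=\frac1N\sum_\ell a_{t,\ell}$ and $H_K=\sum_{j=1}^K1/j$.

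**Model of Computation.** We use a word RAM with $O(\log N)$-bit words, and $\tilde O$ hides polylogarithmic factors. Algorithms may be randomized and must succeed with probability at least $2/3$. They receive the labels and the sorted neighbor lists, so nearest neighbor search is free. Except in Section 4.1, we assume $M\le5N$.

**Matrix Multiplication.** We use the following bound of Uznański (2026) and Amanov et al. (2026), which extends the bound $\omega\le9/4$ of OpenAI (2026). Its word RAM form is Theorem 2.2 of Bringmann and Gorbachev (2026). For $\frac12\le\lambda\le1$, an integer matrix product with word-size entries and dimensions $n,n,n^\lambda$, in any order, can be computed in time
$$n^{1+\lambda+\frac1{4\lambda}+o(1)}.\tag{1}$$

## 3 Exact Values for Soft-label KNN Classification

We start from the main result of Wang and Jia, with the recursion unrolled.

**Theorem 1** (Wang and Jia, 2023, Theorem 2). *If $r=r_t(i)$, then*
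$$\phi_i(v_t)=\frac{H_K-1}{N-1}(a_{t,r}-\bar a_t)+\frac{a_{t,r}-1/C}{N}+\sum_{\ell=\max(r,K)+1}^N\frac{a_{t,r}-a_{t,\ell}}{\ell(\ell-1)}.\tag{2}$$

Summing over $t$ gives
$$\Phi_i(K)=(H_K-1)\alpha_i+\beta_i+\sum_{\ell=K+1}^N\frac{c_{i,\ell}}{\ell(\ell-1)},\qquad c_{i,\ell}=\sum_{t:\,r_t(i)<\ell}\big(a_{t,r_t(i)}-a_{t,\ell}\big).\tag{3}$$
Here $\alpha_i$ and $\beta_i$ are $O(\log N)$-bit fractions that do not depend on $K$. All of them can be computed in time $O(N^2)$.

We compare two valuation tasks with a matrix problem.

- **Exact.** Given $K$, output $\Phi_1(K),\dots,\Phi_N(K)$ as fractions in lowest terms.
- **Sweep.** Output $\Phi_i(K)$ within additive error $N^{-3}$, for all $i$ and all $K<N$.
- **Batch.** Let $L\le n$ be powers of two, and let $G=n/L$. We are given $A_1,\dots,A_G\in\{0,1\}^{n\times n}$ as lists of their ones, with at most $n^2$ ones in total. We are also given $B_1,\dots,B_G\in\{0,1\}^{n\times L}$. Output the integer products $A_1B_1,\dots,A_GB_G$.

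Each problem has nearly quadratic input and output size. Direct use of the recursion solves Exact in time $\tilde O(N^3)$, since it handles $MN$ numbers of $O(N)$ bits. It solves Sweep in the same time, by one run for each $K$. For $L=n$, Batch is the product of two arbitrary $n\times n$ zero-one matrices.

**Theorem 2.** *Let $\sigma\ge2$. The following are equivalent.*

1. *Exact can be solved in time $\tilde O(N^\sigma)$.*
2. *Sweep can be solved in time $\tilde O(N^\sigma)$.*
3. *Batch can be solved in time $\tilde O(n^\sigma)$.*

*The equivalence still holds if Exact is restricted to two classes and any one prescribed $K=K(N)\le N/2$. Moreover, Exact and Sweep can be solved in time $N^{5/2+o(1)}$.*

Thus the bound $O(MN\log N)$ can hold for exact values only if zero-one matrices can be multiplied in time $\tilde O(n^2)$. The best known exponent for that problem is $9/4$.

The reason is visible in (3). The number $c_{i,\ell}/(\ell-1)$ is the leave-one-out score of point $i$ for the $(\ell-1)$-NN classifier. Suitable neighbor lists make these scores the entries of a prescribed matrix product. Sweep reveals them by taking differences in $K$. Exact seems to discard them, since it reports only one weighted sum for each point. But when $\ell$ is a large prime, the sum still determines $c_{i,\ell}$ in our instances. This is the classical device used to show that harmonic numbers are not integers. One exact value therefore holds a whole row of the product.

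## 4 Further Lower Bounds for Soft-label KNN-SV

### 4.1 An unconditional trade-off with memory

In floating-point arithmetic, the recursion reads every neighbor list once and keeps $\tilde O(N)$ bits of memory. Exact computation cannot do both, however fast matrices can be multiplied.

Let the input be read-only. A *probe* returns one label, one rank $r_t(i)$, one entry of a neighbor list, one coordinate, or one distance between a validation point and a training point. The algorithm keeps $S$ bits between probes. Computation and random bits are free.

The algorithm writes the records $(i,\Phi_i(K))$ to a write-only stream, with separators between records. It may use any order and any fixed exact encoding. It must finish one record before it starts the next.

**Theorem 3.** *Let $N$ be sufficiently large, let $M\ge N$ be even, and let $K\le N/2$ and $S\ge N$. Even for two classes, every such algorithm needs*
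$$\Omega\!\left(\frac{MN^3}{S\log^3N}\right)$$
*probes in the worst case. Conversely, if $M\le N^{O(1)}$ and $N\log^2N\le S\le N^2$, then $O(MN^3/S)$ probes suffice.*

With $\tilde O(N)$ memory, the time is therefore $\tilde\Omega(MN^2)$. Up to logarithmic factors, nothing beats valuing each training point from scratch. The proof combines our encoding with the method of Borodin and Cook (1982) and a rank argument in the style of Abrahamson (1991). See Beame et al. (2024) for a recent account of both.

### 4.2 Minimum witnesses

Theorem 2 leaves a gap between the matrix multiplication exponent and $5/2$. We relate this gap to a well-studied problem. The *minimum witness product* of Boolean $n\times n$ matrices $X,Y$ gives, for each pair $(i,t)$, the least $\ell$ with $X[i,\ell]=Y[\ell,t]=1$, if there is one. The algorithm of Czumaj et al. (2007), combined with (1), takes time $n^{5/2+o(1)}$. A recent preprint improves this to $O(n^{2.4998668})$ (arXiv:2612.46974, Theorem 8.5).

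Let *Boolean Batch* be the variant of Batch that asks only which output entries are nonzero.

**Theorem 4.** *Let $0\le\tau\le\frac12$. If Exact, Sweep or Boolean Batch can be solved with exponent $2+\tau$, then the minimum witness product can be computed in randomized time $n^{2+f(\tau)+o(1)}$, where*
$$f(\tau)=\frac{\tau+\sqrt{\tau^2+2}}4.$$

The function $f$ is increasing and $f(\frac12)=\frac12$. Time $O(N^{2.499})$ for Exact would give $O(n^{2.4997})$ for minimum witnesses. Time $N^{9/4+o(1)}$ would give $O(n^{2.422})$. We do not claim that $5/2$ is optimal, since the methods that broke it for minimum witnesses may also apply to Batch.

The reduction changes which pair of indices of a triple is reported. Sheffield et al. (2026) study such "rotations" for other matrix products.

## 5 Extension: Mislabeled Data Detection and Other Utilities

The Ranking rule of Wang and Jia flags the lowest-valued tenth of the training set, and they report that their results are fairly insensitive to $K$. To examine this dependence on a given dataset, one only needs the flagged sets.

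- **Flag.** For every $K<N$, list $\lfloor N/10\rfloor$ points, none of which exceeds an unlisted point in value by more than $2N^{-3}$.

Flag reduces to Sweep by sorting. Its output contains no values at all, but it is still hard.

**Theorem 5.** *Let $\sigma\ge2$. If Flag can be solved for two classes in time $\tilde O(N^\sigma)$, then Boolean Batch can be solved in time $\tilde O(n^\sigma)$. In particular, so can Boolean matrix multiplication, and Theorem 4 also applies to Flag.*

All of our lower bounds carry over to two other utilities.

- **The original KNN-SV** of Jia et al. (2019b) is (2) without its first term and without $-1/(CN)$. On our instances, this adds $M/(2N)$ to every value.
- **Soft-label KNN regression** with $K=1$ has utility $-(y_{\rm nearest}-y_t)^2$, and $-y_t^2$ on the empty set. Our instances have labels in $\{0,1\}$, with equally many validation points of each label. The total regression utility then differs from the classification utility by the constant $-M$. So the values agree, and the lower bounds for Exact apply.

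## 6 Conclusion

The KNN-SV recursions use a nearly optimal number of arithmetic operations, but this does not make exact valuation nearly quadratic. Its exponent equals that of Batch and lies between the exponent of matrix multiplication and $5/2$. With nearly linear memory and values written one after another, it is cubic.

These results do not affect floating-point evaluation at a single $K$. Our hard instances have dimension $N$, and those for Sweep and Flag use values of $K$ of order $N$. The exponent of Batch and the cost of exactness in low dimension remain open.

## Appendix A Proofs

Throughout, $w(\ell)=\frac1{\ell(\ell-1)}$. Multiplication, division, gcd and reduction modulo $O(N)$ word-size moduli take time $\tilde O(N)$ on $\tilde O(N)$-bit integers (von zur Gathen and Gerhard, 2013). Whenever a reduction calls a randomized algorithm, we repeat the call $O(\log n)$ times and take the majority of each decoded matrix entry.

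### A.1 Proof for Theorem 1

Drop the index $t$, and let $\phi_{(\ell)}$ be the value of the $\ell$-th neighbor. For $K<N$, the recursion of Wang and Jia reads
$$\phi_{(N)}=\frac{H_K-1}{N}\Big(a_N-\frac{\sum_{\ell<N}a_\ell}{N-1}\Big)+\frac{a_N-1/C}N,$$
$$\phi_{(\ell)}-\phi_{(\ell+1)}=(a_\ell-a_{\ell+1})\Big(\frac{H_K-1}{N-1}+\frac1{\max(\ell,K)}\Big).$$
The first term of $\phi_{(N)}$ equals $\frac{H_K-1}{N-1}(a_N-\bar a)$. Since $\frac1{\max(\ell,K)}=\frac1N+\sum_{j=\max(\ell,K)+1}^Nw(j)$, exchanging the order of summation gives
$$\sum_{\ell=r}^{N-1}\frac{a_\ell-a_{\ell+1}}{\max(\ell,K)}=\frac{a_r-a_N}N+\sum_{j=\max(r,K)+1}^N(a_r-a_j)w(j).$$
Adding the differences for $\ell=r,\dots,N-1$ to $\phi_{(N)}$ yields (2). ∎

### A.2 Encoding matrices in a dataset

Let $n=GL$. A *layout* consists of $G$ groups of ranks in $[N]$. Group $g$ contains, in increasing order, $L$ *front* ranks, a set $Q_g$ of *carrier* ranks, and $L$ *back* ranks. All ranks of group $g$ precede those of group $g+1$. Put $Q=\bigcup_gQ_g$. We require every rank in a group to exceed $|Q|$, and we give each carrier its own *spare* rank in $\{1,\dots,|Q|\}$.

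The training points are the standard basis vectors $e_u$ of $\mathbb R^N$, and $C=2$. There are three kinds of points:

- two *twins* $i^+,i^-$ for each $i\in[n]$, both with label 0;
- two *fillers* for each carrier, with labels 0 and 1;
- $N-2n-2|Q|$ *padding* points with label 0.

Any ranking $r$ of the training set is realized by the validation point $z=-\sum_ur(u)e_u$, because
$$\|e_u-z\|^2=1+2r(u)+\sum_{\ell=1}^N\ell^2.\tag{4}$$

**Lemma 6.** *Let $I_1,\dots,I_G\subseteq[n]$ be disjoint sets of size at most $L$. Let $b\in\{0,1\}^Q$ and $s\in\{-1,1\}$. In time $O(N)$ one can construct two validation points, called a gadget, with the following total contribution for every $K<N$. If $i\in I_g$, they contribute*
$$s\sum_{\ell\in Q_g,\ \ell>K}b_\ell\,w(\ell)$$
*to $\Phi_{i^+}(K)$ and its negative to $\Phi_{i^-}(K)$. They contribute zero to every other value.*

*Proof.* Extend the sets $I_g$ to a partition of $[n]$ into sets $J_g\supseteq I_g$ of size $L$. Define a ranking $r$ as follows.

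- For $i\in J_g$, put $i^-$ at a front rank and $i^+$ at a back rank of group $g$.
- At each carrier $\ell$, put its filler with label $b_\ell$. Put its other filler at its spare rank.
- Put the padding points at the remaining ranks, in a fixed order.

Only the positions of the fillers depend on $b$. Obtain $r'$ from $r$ by exchanging $i^+$ and $i^-$ for all $i\in\bigcup_gI_g$. The two rankings have the same label sequence $y_{(1)},\dots,y_{(N)}$.

Let $\psi(j)$ be the value (2) at rank $j$ when $a_\ell=y_{(\ell)}$. Since $C=2$, replacing $a$ by $1-a$ negates (2). For $s=1$, take a validation point with ranking $r$ and label 1, and another with ranking $r'$ and label 0. Together they contribute $\psi(r(u))-\psi(r'(u))$ to point $u$. This is zero unless $u$ was exchanged.

For $i\in I_g$, both twins have label 0, so (2) gives
$$\psi(r(i^+))-\psi(r(i^-))=\sum_{r(i^-)<\ell\le r(i^+),\ \ell>K}y_{(\ell)}w(\ell).$$
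This range of ranks contains $Q_g$, and it contains no other carrier and no spare rank. The claim for $s=1$ follows. For $s=-1$, exchange the two validation labels. ∎

By Chebyshev's estimates, $(N/2,N)$ contains $\Theta(N/\log N)$ primes. A *prime layout* uses $3n$ of them as the ranks of its groups, with $|Q_g|=L$. We can take $N=\Theta(n\log n)$ and $N\ge 2n$.

**Lemma 7.** *In a prime layout, a number $x=\sum_{p\in Q}c_pw(p)$ with integers $c_p$ determines $c_p\bmod p$ for every $p\in Q$. After $\tilde O(n^2)$ preprocessing, these residues can be computed in time $\tilde O(N)$ from an $\tilde O(N)$-bit fraction for $x$.*

*Proof.* Let $P=\prod_{q\in Q}q(q-1)$ and $P_p=Pw(p)$. Then $Px=\sum_qc_qP_q$ is an integer. Since $p\mid P_q$ for $q\ne p$, we have $Px\equiv c_pP_p\pmod p$.

For $q\ne p$, the number $q-1$ is even and lies in $(0,2p)$. So the odd prime $p$ divides neither $q$ nor $q-1$, and $P_p$ is invertible modulo $p$. Precompute $P$ and these inverses. Given $x$, compute $Px$ and reduce it modulo all $p\in Q$. ∎

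Call a Batch instance *regular* if every column of every $A_g$ has at most $L$ ones and the matrices $A_g$ have disjoint supports.

**Lemma 8.** *Batch reduces in randomized time $\tilde O(n^2)$ to $O(\log n)$ regular instances with the same $n$ and $L$. The same holds for Boolean Batch.*

*Proof.* Split each column of $A_g$ into columns with at most $L$ ones, copying the corresponding row of $B_g$ for each piece. There are at most $n^2/L+Gn=2Gn$ pieces. For each $g$, bundle the pieces $n$ at a time, padding with zeros. This gives at most $3G$ pairs of matrices, and $A_gB_g$ is the sum of the products of its pairs. So it suffices to solve three instances that satisfy the column bound.

In such an instance, shift the rows of each $A_g$ cyclically by an independent uniform amount. A fixed position lies in the support of each $A_g$ independently, with probability at most $L/n=1/G$. It lies in at least $h$ supports with probability at most $\binom GhG^{-h}\le1/h!$. For some $h=O(\log n)$, every position therefore lies in fewer than $h$ supports, with high probability.

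Assign the $k$-th occurrence of each position to the $k$-th new instance, keeping the matrices $B_g$. Each new instance is regular. Add their answers and undo the shifts. In the Boolean case, replace the additions by OR. ∎

### A.3 Proof for Theorem 2

**From Exact or Sweep to Batch.** By Lemma 8, it suffices to solve a regular instance. Choose a prime layout, and let $q(g,j)$ be the $j$-th carrier of group $g$. For each $t\in[n]$, include the gadget with
$$I_g=\{i:A_g[i,t]=1\},\qquad b_{q(g,j)}=B_g[t,j],\qquad s=1.$$
Regularity is exactly the hypothesis of Lemma 6. The dataset has $M=2n\le N$ validation points and is built in time $\tilde O(n^2)$. Its values satisfy
$$\Phi_{i^+}(K)=\sum_{(g,j):\ q(g,j)>K}(A_gB_g)[i,j]\;w\big(q(g,j)\big).\tag{5}$$

Suppose we have the exact values for some $K\le N/2$. Then every carrier occurs in (5). Lemma 7 recovers each $(A_gB_g)[i,j]$ modulo $q(g,j)$, in total time $\tilde O(n^2)$. This determines the entry, which lies between $0$ and $n<q(g,j)$.

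Suppose instead that we have the output of Sweep. For $q=q(g,j)$, equation (5) gives
$$(A_gB_g)[i,j]=q(q-1)\big[\Phi_{i^+}(q-1)-\Phi_{i^+}(q)\big].$$
The approximations give the right-hand side within $2/N<\frac12$, so rounding recovers the entry.

**From Batch to Exact and Sweep.** We first compute all $c_{i,\ell}$ in (3). The sums $\sum_{t:r_t(i)<\ell}a_{t,r_t(i)}$ take one histogram and one prefix sum for each $i$, so they take $O(N^2)$ time in total. It remains to compute
$$d_{i,\ell}=\sum_{t:\,r_t(i)<\ell}a_{t,\ell}.$$

Let $n$ be the least power of two that is at least $5N$. Each interval $(r,n]$ of integers is a disjoint union of dyadic intervals $((g-1)L,gL]$, with at most one of each length $L$. Set $A^L_g[i,t]=1$ if $((g-1)L,gL]$ occurs in the decomposition of $(r_t(i),n]$. Set $B^L_g[t,j]=a_{t,(g-1)L+j}$. All remaining entries are zero.

For each $L$, these matrices form a Batch instance, because each pair $(i,t)$ contributes at most one nonzero entry. Moreover,
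$$d_{i,\ell}=\sum_L\big(A^L_{g_L}B^L_{g_L}\big)\big[i,\ \ell-(g_L-1)L\big],\qquad g_L=\lceil\ell/L\rceil.$$
Thus $O(\log N)$ calls to Batch give all $c_{i,\ell}$.

For Exact, (3) is now a sum of $O(N)$ fractions with $O(\log N)$ bits each. Add them along a balanced binary tree and reduce the result. This takes time $\tilde O(N)$ for each $i$. For Sweep, evaluate the harmonic numbers and suffix sums in (3) in fixed-point arithmetic with $O(\log N)$ bits. This also takes time $\tilde O(N)$ for each $i$.

**An algorithm for Batch.** We use a sparse–dense split, as in Matoušek (1991). If $L\le\sqrt n$, then for each one in $A_g$, add the corresponding row of $B_g$ to the output. This takes time $O(n^2L)=O(n^{5/2})$.

If $L>\sqrt n$, cut the matrices $B_g$ into strips of at most $\sqrt n$ columns, with $O(\sqrt n)$ strips in total. By (1), multiplying $A_g$ by one strip takes time $n^{2+o(1)}$. The total is $n^{5/2+o(1)}$. ∎

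### A.4 Proof for Theorem 3

**Upper bound.** All numbers in (2) have the common denominator $CN(N-1)\operatorname{lcm}(1,\dots,N)=2^{O(N)}$. So $S$ bits suffice to hold one neighbor list and $\Omega(S/N)$ running sums. A pass over the validation set takes $O(MN)$ probes and completes $\Omega(S/N)$ values. Hence $O(N^2/S)$ passes suffice.

**Lower bound.** Choose a prime layout with $G=1$ and $L=n=\Theta(N/\log N)$. Let its carriers be $p_1,\dots,p_n$. Put $m=M/2$, so that $n=o(m)$.

We use an observation of Odlyzko (1988). An affine subspace of codimension $k$ in $\mathbb F_p^d$ contains at most a $2^{-k}$ fraction of $\{0,1\}^d$, because $k$ coordinates are determined by the others.

*Step 1: a matrix of robust rank.* There is an $A\in\{0,1\}^{n\times m}$ that has rank $n$ modulo every $p_j$, even after any set of at most $m/16$ columns is deleted.

To see this, choose $A$ uniformly. Fix a prime and a set of $m'\ge15m/16$ remaining columns, and expose these columns one at a time. While the rank is below $n$, each column raises it with probability at least $\frac12$. By Hoeffding's inequality, for large $N$ the final rank is below $n$ with probability at most
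$$\Pr[\mathrm{Bin}(m',\tfrac12)<n]\le e^{-2(m'/2-n)^2/m'}\le e^{-m/3}.$$
There are at most $(16e)^{m/16}\le e^{m/4}$ choices of deleted columns, and there are $n$ primes. Since $ne^{-m/12}<1$, a suitable $A$ exists. Fix it.

*Step 2: the input distribution.* Choose $B\in\{0,1\}^{m\times n}$ uniformly. For each $t\in[m]$, include the gadget with $I_1=\{i:A[i,t]=1\}$, $b_{p_j}=B[t,j]$ and $s=1$. By Lemmas 6 and 7, the value $\Phi_{i^+}(K)$ determines $(AB)[i,j]\bmod p_j$ for every $j$. By the construction and (4), any probe can be answered by revealing at most one bit of $B$.

*Step 3: short computations.* Put $h=\lfloor mn/32\rfloor$. Consider a decision tree that reads at most $h$ bits of $B$ and then states the values of $k$ distinct points $i^+$. We claim that all $k$ values are correct with probability at most $2^{-kn/2}$.

Condition on a leaf. The stated values are now fixed, and the unread bits are independent and uniform. At least $n/2$ columns of $B$ have at most $m/16$ entries read. For such a column $j$, correctness imposes $k$ linear equations over $\mathbb F_{p_j}$ on its unread entries. These equations are independent by Step 1, so they hold with probability at most $2^{-k}$. Different columns are independent, which proves the claim.

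*Step 4: stages.* Suppose an algorithm makes at most $T$ probes. Fix its random bits so that it is correct for at least two thirds of the matrices $B$. Step 3 with $k=n$ shows that $T>h$. If $T>nh$, we are done, since $nh=\Omega(mn^3/S)$.

Otherwise, cut the run into $\lceil T/h\rceil\le n$ stages of at most $h$ probes, and put $k=\lceil4S/n\rceil\le5S/n$. A stage number and an initial memory state define a decision tree of depth at most $h$. There are at most $n2^S$ such trees. For each tree, consider the first $k$ complete records that it writes for distinct points $i^+$, if there are that many. By Step 3, the probability that these are all correct for some tree is at most
$$n2^S2^{-kn/2}\le n2^{-S}<\tfrac13.$$

Hence there is an input on which the algorithm is correct and no stage contains $k$ complete records of points $i^+$. A stage can also finish one record begun earlier, so each stage finishes at most $k$ of these $n$ records. Thus $\lceil T/h\rceil\ge n/k$. Since $T>h$, we conclude that
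$$T\ge\frac{hn}{2k}=\Omega\Big(\frac{mn^3}S\Big)=\Omega\Big(\frac{MN^3}{S\log^3N}\Big).\qquad∎$$

### A.5 Proof for Theorem 4

By Theorem 2, we may assume that Boolean Batch takes time $n^{2+\tau+o(1)}$. Pad $X$ and $Y$ so that $n$ is a power of two. Call $\ell$ a *witness* of $(i,t)$ if $X[i,\ell]=Y[\ell,t]=1$. Set
$$\lambda=\frac{\sqrt{\tau^2+2}-\tau}2.$$
Then $\tau\le\frac12\le\lambda<1$ and $\frac1{4\lambda}=\frac{\tau+\lambda}2=f(\tau)$. Let $L_0$ be the largest power of two that is at most $n^\lambda$, and let $s=\lceil n^{f(\tau)}\rceil$.

*Step 1: locating an interval.* As in Czumaj et al. (2007), split the middle index into intervals of length $L_0$ and compute one rectangular product for each interval. This finds, for each pair, the first interval that contains a witness. By (1), it takes time $n^{2+1/(4\lambda)+o(1)}$. Discard the pairs with no witness.

We finish by running a binary search for all pairs at once. For each $L=L_0/2,\dots,1$, this requires the following test. Each pair is assigned one of the $G=n/L$ intervals $W_g=((g-1)L,gL]$, and we must decide whether it has a witness there.

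*Step 2: sampling the witnesses.* We use the sampling idea from witness finding (see Alon et al., 1992). Let $R_0=[n]$ and $J=\log_2L$. For $k<J$, obtain $R_{k+1}$ by keeping each element of $R_k$ independently with probability $\frac12$.

Initially all pairs are *active*. We run rounds $k=J,\dots,0$. In round $k$, we list all triples $(i,t,\ell)$ such that $(i,t)$ is active and $\ell\in R_k$ is a witness in its assigned interval. We then deactivate the pairs listed. At the end, a pair is active exactly when its interval has no witness.

Consider a pair with $x\le L$ witnesses in its interval. In round $J$, its expected number of triples is $x/L\le1$. In round $k<J$, it is active exactly when none of these witnesses lies in $R_{k+1}$. With $\theta=2^{-k-1}$, its expected number of triples is then $x\theta(1-\theta)^{x-1}\le1$. So every round has at most $n^2$ triples in expectation.

*Step 3: listing the triples.* For each $i$ and $g$, take the set of $t$ for which $(i,t)$ is active and assigned to $W_g$. Cut this set into as few *chunks* of size at most $s$ as possible. There are at most $n^2/s+nG$ chunks.

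For each $g$, use the indicator vectors of its chunks as rows of $n\times n$ matrices. Pair each such matrix with $B_g[t,j]=Y[(g-1)L+j,t]$. This gives at most $n/s+2G$ products, whose left factors have at most $n^2$ ones in total. So $O(1+L/s)$ calls to Boolean Batch suffice. They tell us, for every chunk and every $\ell$ in its interval, whether the chunk contains a $t$ with $Y[\ell,t]=1$.

Whenever the answer is yes, $\ell\in R_k$ and $X[i,\ell]=1$, scan the chunk in time $O(s)$. This lists all required triples. Every scan finds a triple, and different scans find different triples. The expected time for a round is therefore
$$(1+L/s)\,n^{2+\tau+o(1)}+O(n^2s)\le n^{2+f(\tau)+o(1)}.$$
There are $O(\log^2n)$ rounds in all. By Markov's inequality, stopping at a constant multiple of the expected time gives a bounded-error algorithm. ∎

### A.6 Proof for Theorem 5

By Lemma 8, it suffices to solve a regular instance with $n\ge16$. Put $N=10n$. Use the layout with $|Q_g|=4L$ whose groups occupy the consecutive ranks $4n+1,\dots,10n$. Divide $Q_g$ into $L$ runs of four consecutive ranks, and let $q(g,j)$ be the first rank of the $j$-th run.

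Let $(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=(-1,3,-3,1)$. Fix a partition of $[n]$ into sets $E_1,\dots,E_G$ of size $L$, with indices read modulo $G$. For each $h\in\{0,1,2,3\}$, include the following gadgets. Bits that are not specified are zero.

- For each $t\in[n]$, take $2|\gamma_h|$ copies with $I_g=\{i:A_g[i,t]=1\}$, bits $b_{q(g,j)+h}=B_g[t,j]$, and sign $\operatorname{sgn}\gamma_h$.
- For each $u\in[G]$, take $|\gamma_h|$ copies with $I_g=E_{g+u}$, bits $b_{q(g,j)+h}=1$, and sign $-\operatorname{sgn}\gamma_h$.

This uses $32n+16G\le5N$ validation points. For each $i$ and $g$, exactly one $u$ satisfies $i\in E_{g+u}$. Put $z_{i,g,j}=2(A_gB_g)[i,j]-1$. Lemma 6 gives
$$\Phi_{i^+}(K)=-\Phi_{i^-}(K)=\sum_{g,j}z_{i,g,j}\sum_{h:\ q(g,j)+h>K}\gamma_h\,w\big(q(g,j)+h\big).$$
Every filler has value zero, and there are no padding points.

Fix $(g,j)$ and take $K=q(g,j)+2$. Earlier runs contribute nothing. The run $(g,j)$ contributes $z_{i,g,j}\,w(K+1)$, which has absolute value at least $N^{-2}$. A later run starting at $q$ contributes its coefficient $z$ times
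$$\sum_{h=0}^3\gamma_hw(q+h)=\frac{-24}{(q-1)q(q+1)(q+2)(q+3)}.$$
There are at most $n$ later runs, and each has $|z|\le2n$ and $q-1\ge4n$. Their total contribution has absolute value at most
$$\frac{48n^2}{(4n)^5}=\frac3{64n^3}<\frac1{2N^2}.$$

Hence $\Phi_{i^+}(K)$ has the sign of $z_{i,g,j}$, and its absolute value exceeds $\frac1{2N^2}>2N^{-3}$. Exactly $n=N/10$ points have negative value, one from each pair of twins, so Flag must list exactly these points. It lists $i^+$ at this $K$ if and only if $(A_gB_g)[i,j]=0$. Reading the lists for all $(g,j)$ solves the Boolean Batch instance. ∎
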